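# ITERATED SUBSAMPLING AND ITS MODERATE DEVIATION ZONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling with blocks of length $b$ from a stationary series of length $n$ cannot resolve tail probabilities below $1/n$. We introduce an iterated form of subsampling that reaches levels $\alpha$ exponentially small in a power of $n$. For absolutely regular data it satisfies a finite sample bound for every statistic, the error being measured by the effect of altering a few observations. For $m$-dependent or geometrically absolutely regular data, and estimators with bounded differences whose Gaussian-type tails agree at sizes $b$ and $n$, it gives confidence bounds with error probability $\alpha(1+o(1))$ down to $\alpha=\exp(-n^{1/5-\delta})$.

We also find the exact minimax zone for block statistics with bounded differences and Gaussian-type tails. Let $x=\sqrt{2\ln(1/\alpha)}$, and assume $b\ge n^\delta$, $bx^4\le n^{1-\delta}$ and $x=o(\sqrt b)$. The upper $\alpha$-quantile can be estimated with vanishing relative error in its level if and only if $x=o(b^{1/6}(\ln n)^{1/3})$ under $m$-dependence ($m\ge1$), and if and only if $x=o(b^{1/6}(\ln n)^{-1/3})$ under geometric absolute regularity. Under strong mixing alone, at any prescribed positive rate, no estimator is uniformly valid at levels $\alpha=o(b/n)$ in the range $x=o(\sqrt b)$.

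*2020 Mathematics Subject Classification.* Primary 62G09; Secondary 60F10, 62G32.
*Key words and phrases.* Absolute regularity, extreme quantiles, moderate deviations, resampling.

## 1. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are observed from a strictly stationary sequence $\{X_t,\ t\in\mathbb Z\}$ with law $P$ and values in a standard Borel space $\mathcal X$. Write $X_{i:j}=(X_i,\dots,X_j)$. Let $\beta_m$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t>m}$ and the product of their laws. Thus treating the two as independent changes the expectation of a $[0,1]$-valued function by at most $\beta_m$. The sequence is $m$-dependent if $\beta_m=0$, and absolutely regular if $\beta_m\to0$. For $0<\gamma<\infty$ and an integer $M\ge1$, let $\mathcal P(\gamma,M)$ be the class of stationary laws with

$$\beta_m\le \exp\{-(m/M)^\gamma\},\qquad m\ge M. \tag{1.1}$$

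Let $\mathcal P(\infty,M)$ be the class of $M$-dependent stationary laws.

Let $\hat\theta_j=\hat\theta_j(X_{1:j})$ estimate a real parameter $\theta$, and put

$$K_j(x,P)=P\{\sqrt j(\hat\theta_j-\theta)\le x\}. \tag{1.2}$$

The subsampling method of Politis and Romano [15] estimates $K_n(\cdot,P)$ by the empirical distribution of the $q=n-b+1$ values $\sqrt b\,(\hat\theta_b(X_{i+1:i+b})-\hat\theta_n)$. It requires no knowledge of the limit law.

Bertail, Gamst and Politis [1] asked how accurate this estimator is in the tail. For the mean of an $m$-dependent sequence they studied its absolute error at points $x=O(b^{1/6})$. For a confidence statement at a level $\alpha=\alpha_n\to0$, however, the error must be small compared with $\alpha$. Their Lemma 2.1 controls the sampling error on this scale when $\alpha n/b\to\infty$. Below $1/n$ an empirical distribution of $q$ values is of no use, so for Gaussian tails ordinary subsampling stops at $x=O(\sqrt{\ln n})$. We ask whether the sample determines the tail of a general statistic further out, and exactly how far.

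Put $L=\ln(1/\alpha)$. We say that a sequence of random variables $V_n$ has a *Gaussian-type tail* at $x_n$, with rate $h>0$, if $x_n=O(\sqrt L)$ and

$$\alpha^{-1}P\{V_n>x_n+y/\sqrt L\}\longrightarrow e^{-hy}\qquad\text{for every } y\in\mathbb R. \tag{1.3}$$

A statistic has *differences at most* $d$ if altering one observation changes it by at most $d$. Our answer is expressed through the quantity $\Delta=\Delta(L)$ in the following table, where $1/\infty=0$. The last column restates $\sqrt L\,\Delta=o(\sqrt b)$ in terms of $x=\sqrt{2L}$, for $n^\delta\le b\le n$ and $L\le n$.

| mixing rate | $\Delta$ | zone |
|---|---|---|
| $1<\gamma\le\infty$ | $L(\ln n)^{1/\gamma-1}$ | $x=o\big(b^{1/6}(\ln n)^{(1-1/\gamma)/3}\big)$ |
| $\gamma=1$ | $L\ln(2+L/\ln n)$ | $x=o\big(b^{1/6}(\ln n)^{-1/3}\big)$ |
| $0<\gamma<1$ | $L^{1/\gamma}$ | $x=o\big(b^{\gamma/(2\gamma+4)}\big)$ |

In Section 2 we estimate an extreme quantile by iterating subsampling quantiles of a moderate level. Theorem 2.4 bounds the error for every statistic of an absolutely regular sequence. Theorem 2.6 derives confidence bounds with vanishing relative error in the level, for estimators with bounded differences that satisfy (1.3) at sizes $b$ and $n$.

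In Section 3 we show that, when $b\ge n^\delta$, $bL^2\le n^{1-\delta}$ and $L=o(b)$, the zones in the table are exact in the minimax sense for block statistics with bounded differences and Gaussian-type tails (Theorem 3.2). In [1] the exponent $1/6$ comes from the skewness term in Cramér's series. Here it is a limit on the information in a dependent sample. Theorem 3.3 shows that absolute regularity cannot be replaced by the strong mixing condition of [15].

The closest earlier results concern means and sums. Relative tail errors were studied by Hall [6] for the bootstrap, by Jing [11] for the block bootstrap, and by Chen, Shao, Wu and Xu [4] for self-normalized block sums. Such methods use the form of the statistic, and our worst-case lower bounds do not restrict them. Tewes, Politis and Nordman [16] convolve subsampling distributions and prove consistency for normal limits. Gong, Li, Peng and Yao [5] estimate quantiles beyond the data for functions of many dependent variables by fitting a copula. Huang, Lam and Liu [9] study the amount of data needed for rare events of i.i.d. sums.

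Three ideas are borrowed. Writing a small probability as a product of level-crossing probabilities is the splitting method of rare event simulation; see Kahn and Harris [12] and Cérou and Guyader [3]. That method samples from known conditional laws, whereas we have one path of an unknown process. Our use of gaps on many scales is in the spirit of Merlevède, Peligrad and Rio [13]. The lower bound uses the secret sharing construction of Ito, Saito and Nishizeki [10].

## 2. MODERATE DEVIATIONS IN ITERATED SUBSAMPLING

A *word* is a sequence $w$ in $\mathcal X$ of length $|w|\le b$. The empty word is $\emptyset$, and juxtaposition denotes concatenation. Fix a measurable $T:\mathcal X^b\to\mathbb R$, a level $\alpha\in(0,1)$, an integer $k\ge1$ and $\varepsilon\in(0,1/2]$. Put

$$p=\alpha^{1/k},\qquad \eta=\varepsilon/8,\qquad \kappa=\eta/k,\qquad \lambda=e^{-\eta/b}.$$

Let $F_0(w)=T(w)$ if $|w|=b$, and $F_0(w)=-\infty$ otherwise. Define

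$$F_{j+1}(w)=\inf\Big\{x\in\mathbb R:\ \frac1q\sum_{i=0}^{q-1}\ \max_{0\le t\le b-|w|}\lambda^t\,1\{F_j(wX_{i+1:i+t})>x\}\le p\Big\}. \tag{2.1}$$

The *iterated subsampling quantile* is $\hat Q_\alpha(T)=F_k(\emptyset)$. Its target is

$$Q_\alpha(T)=\inf\{x:\ P\{T(X_{1:b})>x\}\le\alpha\}.$$

If $\lambda$ were $1$, then $F_1(\emptyset)$ would be the ordinary subsampling quantile of level $p$, and $F_{j+1}$ would be the subsampling quantile of the running maximum of $F_j$. The motivation is that a continuous martingale in $[0,1]$ which starts at $pp'$ and ends in $\{0,1\}$ reaches $p'$ with probability $p$. The slight discount $\lambda$ will absorb most of the sampling error.

Assume that $\beta_m\to0$, and define

$$m_j=\min\{m\ge0:\ b\beta_m\le\kappa p^j/2\},\qquad s_1=0,\qquad s_j=s_{\lfloor j/2\rfloor}+s_{\lceil j/2\rceil}+m_j+1\quad(j\ge2). \tag{2.2}$$

Through Theorem 2.4 we suppose that

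$$p\le 1/2,\qquad k(m_1+1)\le b\le n/2. \tag{2.3}$$

For a set $A$ of words, let $A^{+s}$ consist of the words obtained from a member of $A$ by altering at most $s$ letters. Let $\tau_A(w)$ be the first $t\in\{0,\dots,b-|w|\}$ with $wX_{1:t}\in A$, or $\infty$ if there is none. For $0<\mu\le1$ put

$$H^\mu_A(w)=E\mu^{\tau_A(w)},\qquad S^\mu_aA=\{w:\ H_A^\mu(w)>a\},$$

where $\mu^\infty=0$ even for $\mu=1$. The set $S_a^\mu A$ increases with $A$, decreases with $a$, and contains $A$ if $a<1$. Directly from the definitions,

$$(S^\mu_aA)^{+s}\subset S_a^\mu(A^{+s}). \tag{2.4}$$

Both operations preserve the class of analytic sets, and analytic sets are universally measurable [2, Chapter 7]. Sets of words are taken to be analytic below.

The first lemma says that two steps of levels $a$ and $a'$ nearly amount to one step of level $aa'$.

**Lemma 2.1.** *For $a,a'\in(0,1)$ and $m\ge0$,*

$$S^\mu_aS^\mu_{a'}A\subset S^\mu_{aa'-b\beta_m}A^{+m},\qquad S^\mu_{aa'/\mu+b\beta_m}A\subset S^\mu_aS^\mu_{a'}A^{+(m+1)}. \tag{2.5}$$

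*Proof.* We omit the superscript $\mu$. For a word $v$ and a sequence $y=(y_1,y_2,\dots)$, let $G(v,y)$ be the largest $\mu^t$ such that $vy'_{1:t}\in A$ for some $y'$ that agrees with $y$ after its first $m$ terms. Let $G(v,y)=0$ if there is no such $t$. Put $g(v)=EG(v,X_{1:\infty})$, so that $g\ge H_A$.

Let $\sigma$ be a stopping time with values in $\{0,\dots,b-|w|,\infty\}$. The variable $1\{\sigma=t\}G(wX_{1:t},X_{t+1:\infty})$ does not involve $X_{t+1:t+m}$. Applying the definition of $\beta_m$ for each $t\ge1$ gives

$$\big|E[\mu^\sigma G(wX_{1:\sigma},X_{\sigma+1:\infty})]-E[\mu^\sigma g(wX_{1:\sigma})]\big|\le b\beta_m. \tag{2.6}$$

For the first inclusion, take $B=S_{a'}A$, $w\in S_aB$ and $\sigma=\tau_B(w)$. The first expectation in (2.6) is at most $H_{A^{+m}}(w)$. The second is at least $a'H_B(w)>aa'$. Hence $H_{A^{+m}}(w)>aa'-b\beta_m$.

For the second inclusion, take $B=S_{a'}A^{+(m+1)}$, $w\notin S_aB$ and $\sigma=\tau_B(w)$. Since $A\subset B$ and $w\notin B$, we have $1\le\sigma\le\tau_A(w)$. So the first expectation in (2.6) is at least $H_A(w)$. For any word $vz$ with last letter $z$, stationarity gives

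$$\mu\, g(vz)=\mu\,EG(vz,X_{2:\infty})\le H_{A^{+(m+1)}}(v),$$

because replacing $z$ by $X_1$ alters one more letter. On $\{\sigma<\infty\}$ the word $v=wX_{1:\sigma-1}$ is not in $B$, so $g(wX_{1:\sigma})\le a'/\mu$. Therefore

$$H_A(w)\le a'H_B(w)/\mu+b\beta_m\le aa'/\mu+b\beta_m.\qquad\square$$

We now merge $k$ steps along a balanced binary tree, so that long gaps are needed only a few times. Write $p_\pm=pe^{\pm\kappa}$, $S_-=S^1_{p_-}$ and $S_+=S^{\lambda^2}_{p_+}$.

**Lemma 2.2.** *With $s=s_k$,*

$$(S_-)^kA\subset S^1_{\alpha e^{-2\eta}}A^{+s},\qquad S^{\lambda^2}_{\alpha e^{4\eta}}A\subset (S_+)^kA^{+s}.$$

*Proof.* For $1\le j\le k$ put $a_j=p^je^{-(2j-1)\kappa}$ and $c_j=p^je^{(4j-3)\kappa}$. These numbers lie in $(0,1)$. We prove by induction that, for every $A$,

$$(S_-)^jA\subset S^1_{a_j}A^{+s_j},\qquad S_{c_j}^{\lambda^2}A\subset(S_+)^jA^{+s_j}.$$

For $j=1$ these are equalities. For $j\ge2$ let $i=\lfloor j/2\rfloor$, $l=\lceil j/2\rceil$ and $m=m_j$.

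We have $a_ia_l-a_j=a_j(e^\kappa-1)\ge\kappa p^j/2\ge b\beta_m$. By the induction hypothesis, (2.4) and (2.5), with $\mu=1$,

$$(S_-)^jA\subset S_{a_i}\big((S_{a_l}A^{+s_l})^{+s_i}\big)\subset S_{a_i}S_{a_l}A^{+(s_i+s_l)}\subset S_{a_j}A^{+s_j}.$$

Next take $\mu=\lambda^2$. Since $k\le b$, we have $\mu\ge e^{-2\kappa}$, and so $c_ic_l/\mu\le c_je^{-\kappa}\le c_j-\kappa p^j$. The same three facts give

$$S_{c_j}A\subset S_{c_i}S_{c_l}A^{+(m+1)}\subset (S_+)^i\Big(\big((S_+)^lA^{+(m+1+s_l)}\big)^{+s_i}\Big)\subset(S_+)^jA^{+s_j}.$$

Finally, $a_k\ge\alpha e^{-2\eta}$ and $c_k\le\alpha e^{4\eta}$. $\square$

The empirical counterparts of $H$ and $S$ are

$$\hat H_A(w)=\frac1q\sum_{i=0}^{q-1}\max_{0\le t\le b-|w|}\lambda^t1\{wX_{i+1:i+t}\in A\},\qquad \hat SA=\{w:\ \hat H_A(w)>p\}.$$

The average in (2.1) is a nonincreasing, right-continuous step function of $x$. It vanishes for large $x$, and it is at least $\lambda^b>p$ for very negative $x$. Consequently $\hat Q_\alpha(T)$ is finite, and

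$$\{F_j>x\}=\hat S^j\{T>x\},\qquad \{F_j\ge x\}=\hat S^j\{T\ge x\}. \tag{2.7}$$

A *collage of order $r$* is a random word $X_{i_1+1:i_1+t_1}\cdots X_{i_r+1:i_r+t_r}$, with nonrandom $0\le i_l<q$ and $t_l\ge0$ such that $\sum t_l\le b$. There are at most $n^{2r}$ collages of order $r$. Put

$$u=\frac{\eta^2pn}{1280\,kb}.$$

**Lemma 2.3.** *Let $A$ be a nonrandom Borel set of words, let $W$ be a collage of order less than $k$, and suppose that $u\ge\max(1,k-1)$. With probability at least $1-6(e^{-u}+n\beta_b)$,*

$$W\in S_+A\ \Longrightarrow\ W\in\hat SA\ \Longrightarrow\ W\in S_-A.$$

*Proof.* First fix a nonrandom word $w$. Let $Y_i$ be the $i$th summand of $\hat H_A(w)$, so that $Y_0=\lambda^\tau$ with $\tau=\tau_A(w)$. Put $m=m_1$ and

$$D(w)=E[\tau;\ \tau<\infty],\qquad v(w)=D(w)+mH^1_A(w)+p.$$

The variable $Y_01\{\tau\le d-m\}$ is determined by $X_{1:d-m}$, and $Y_d$ by $X_{d+1:d+b}$. Hence

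$$\operatorname{Cov}(Y_0,Y_d)\le\beta_m+P\{d-m<\tau<\infty\},\qquad d\ge0.$$

The sum of these bounds over $0\le d<b$ is at most $v(w)$. So for any set $I$ of at most $b$ consecutive indices,

$$\operatorname{Var}\Big(\sum_{i\in I}Y_i\Big)\le2|I|\,v(w). \tag{2.8}$$

Divide $\{0,\dots,q-1\}$ into cells $\{i:\ cb\le i<(c+1)b\}$. The summands of cell $c$ use only observations with times in its *span* $(cb,(c+2)b]\cap[1,n]$. Discard cell $c$ if $((c-1)b,(c+3)b]$ contains a time used by $W$. At most $5(k-1)$ cells are discarded. Sort the others into three classes according to $c$ modulo $3$.

Fix a class. Treat each of its spans as a group of times, and group the times used by $W$ according to which gap between these spans, or at either end, they occupy. This gives at most $n$ groups, ordered in time and separated by at least $b$ indices. The joint law of the corresponding observations is within $n\beta_b$ of the product of the group laws.

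Under the product law, condition on $W=w$. The cell sums are then independent and lie in $[0,b]$, and (2.8) bounds their variances. By Bernstein's inequality, their total differs from its mean by at most $2\sqrt{quv(w)}+bu$, except with probability $2e^{-u}$.

Add the three classes and the discarded cells. With the stated probability, and with all functions evaluated at $W$,

$$|\hat H_A-H_A^\lambda|\le 6\sqrt{\frac{uv}q}+\frac{8ub}q\le\frac{\eta v}{8b}+\frac{160\,ub}{\eta n}\le\frac{\eta D}{8b}+\frac{\kappa H_A^1}8+\frac{\kappa p}4. \tag{2.9}$$

Here we used the inequality of the arithmetic and geometric means, $q\ge n/2$, and (2.3).

For $0\le t\le b$ we have $1-\lambda^t\ge\lambda^t-\lambda^{2t}\ge\eta t/(2b)$. Thus

$$H_A^{\lambda^2}+\frac{\eta D}{2b}\le H_A^\lambda\le H_A^1-\frac{\eta D}{2b}.$$

Since also $H^1_A\le2H_A^{\lambda^2}$, it follows from (2.9) that

$$(1-\kappa/4)H_A^{\lambda^2}-\kappa p/4\ \le\ \hat H_A\ \le\ (1+\kappa/8)H^1_A+\kappa p/4.$$

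The left side exceeds $p$ if $H_A^{\lambda^2}>pe^\kappa$. The right side is at most $p$ if $H^1_A\le pe^{-\kappa}$. $\square$

Let $T^{+s}(x)$ and $T^{-s}(x)$ be the supremum and the infimum of $T$ over the blocks that differ from $x$ in at most $s$ places.

**Theorem 2.4.** *Let $\{X_t\}$ be stationary and absolutely regular, let $T$ be any measurable statistic of $b$ observations, and assume (2.3). With $s=s_k$ from (2.2), the inequalities*

$$Q_{\alpha e^{\varepsilon}}(T^{-s})\ \le\ \hat Q_\alpha(T)\ \le\ Q_{\alpha e^{-\varepsilon}}(T^{+s}) \tag{2.10}$$

*hold except on an event of probability at most*

$$24\,n^{2k-2}\Big\{\exp\Big(-10^{-5}\,\frac{\varepsilon^2\alpha^{1/k}n}{kb}\Big)+n\beta_b\Big\}. \tag{2.11}$$

*Proof.* The exponential in (2.11) is at least $e^{-u}$. We may assume $u\ge\max(1,k-1)$, since otherwise (2.11) exceeds one.

Let $x$ be the right side of (2.10), which we may take to be finite. Put $A=\{T>x\}$ and $B_j=(S_-)^jA$. These sets are nonrandom and Borel. Since $P\{X_{1:b}\in A^{+s}\}\le\alpha e^{-\varepsilon}$, Lemma 2.2 shows that $\emptyset\notin B_k$.

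For each $r<k$, apply Lemma 2.3 to $B_{k-1-r}$ and every collage of order $r$. When all these conclusions hold, we claim that

$$W\in\hat S^jA\ \Longrightarrow\ W\in B_j\qquad\text{for every collage $W$ of order }k-j. \tag{2.12}$$

This is trivial for $j=0$. Suppose it holds for $j$, and let $W\in\hat S^{j+1}A$ have order $k-j-1$. Each word $WX_{i+1:i+t}$ is a collage of order $k-j$, so $\hat H_{B_j}(W)\ge\hat H_{\hat S^jA}(W)>p$. Lemma 2.3 then gives $W\in B_{j+1}$, which proves (2.12). Taking $j=k$ and using (2.7), we get $\hat Q_\alpha(T)\le x$.

Now let $x$ be the left side of (2.10), again finite without loss of generality. The set $\{T^{-s}\ge x\}$ has a Borel subset $A_0$ of probability at least $\alpha e^{\varepsilon}$. Then

$$H^{\lambda^2}_{A_0}(\emptyset)\ge\alpha e^{6\eta},\qquad A_0^{+s}\subset A':=\{T\ge x\}.$$

By Lemma 2.2, $\emptyset\in(S_+)^kA'$. Apply Lemma 2.3 as before, now to the sets $(S_+)^jA'$. The same induction shows that a collage of order $k-j$ lying in $(S_+)^jA'$ lies in $\hat S^jA'$. Hence $\hat Q_\alpha(T)\ge x$.

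Lemma 2.3 was used at most $2\sum_{r<k}n^{2r}\le4n^{2k-2}$ times, which gives (2.11). $\square$

*Remark 1.* For an $m$-dependent sequence, $s\le(k-1)(m+1)$. For fixed $k$ and $\varepsilon$, the bound (2.11) tends to zero whenever $\alpha/(b\ln n/n)^k\to\infty$. Each iteration therefore gains a factor of nearly $b/n$ in the level, at the price of $m+1$ altered observations. The estimator does not use $m$.

*Remark 2.* If one observation can move $T$ arbitrarily, as for the mean of unbounded data, then (2.10) is uninformative for $k\ge2$, and the observations should first be truncated. Also, direct evaluation of (2.1) takes up to $n^{2k}$ evaluations of $T$. We make no claim of computational efficiency.

We turn to asymptotics, in which $P$ and $T$ may change with $n$. Fix $\delta\in(0,1/2)$ and assume that

$$\alpha\to0,\qquad b\ge n^\delta,\qquad bL^2\le n^{1-\delta}. \tag{2.13}$$

From now on the estimator is computed with $k=\lceil 8L/(\delta\ln n)\rceil$ and $\varepsilon=n^{-\delta/8}$. These choices do not depend on the mixing rate.

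**Corollary 2.5.** *Assume (2.13), $P\in\mathcal P(\gamma,M)$ and $\Delta=o(b)$. Then (2.10) holds with probability $1-o(\alpha)$, uniformly in $P$ and $T$, and $s\le C\Delta$ for large $n$, where $C=C(\gamma,M,\delta)$. In particular, if $T$ has differences at most $\Gamma/\sqrt b$, then with probability $1-o(\alpha)$,*

$$Q_{\alpha e^\varepsilon}(T)-\frac{C\Gamma\Delta}{\sqrt b}\le\hat Q_\alpha(T)\le Q_{\alpha e^{-\varepsilon}}(T)+\frac{C\Gamma\Delta}{\sqrt b}. \tag{2.14}$$

*Proof.* Let $n$ be large. Then $k\le L$ and $p\ge n^{-\delta/8}$. Either $k=1$ and $p=\alpha$, or $k\le16L/(\delta\ln n)$ and $p\le n^{-\delta/16}$. Since $\kappa p^j/(2b)\ge n^{-4j}$, the mixing assumption gives $m_j+1\le C(j\ln n)^{1/\gamma}$. Hence

$$k(m_1+1)\le C\{(\ln n)^{1/\gamma}+\Delta\}=o(b),$$

and (2.3) holds.

If $k=1$, then $s=0$. Otherwise, at depth $i$ the recursion (2.2) has at most $2^i$ terms, each of index at most $\lceil k/2^i\rceil$. Only depths with $2^i<k$ contribute. As $k$ is of the order $L/\ln n$,

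$$s\le C\sum_{i\ge0:\ 2^i<k}2^i\,(L/2^i)^{1/\gamma}\le C'\Delta. \tag{2.15}$$

In (2.11) we have $n^{2k-2}\le e^{16L/\delta}$ and $\varepsilon^2pn/(kb)\ge n^{\delta/2}L$. If $\gamma=\infty$, then $\beta_b=0$. If $\gamma<\infty$, then $\Delta=o(b)$ and $b\ge n^\delta$ imply $L+\ln n=o(b^\gamma)$. In both cases (2.11) is $o(\alpha)$. Finally, $|T^{\pm s}-T|\le s\Gamma/\sqrt b$ gives (2.14). $\square$

Because the exceptional probability is $o(\alpha)$, the same data can supply both an estimate and its critical value.

**Theorem 2.6.** *Assume (2.13), $P\in\mathcal P(\gamma,M)$ and $\sqrt L\,\Delta=o(\sqrt b)$. Let $\hat\theta_b$ have differences at most $\Gamma/b$ for a constant $\Gamma$. Suppose that $\sqrt b(\hat\theta_b-\theta)$ and $\sqrt n(\hat\theta_n-\theta)$ have Gaussian-type tails at the same points $x_n$. Put*

$$\hat c=\sqrt b\,\big(\hat Q_\alpha(\hat\theta_b)-\hat\theta_n\big).$$

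*Then*

$$P\{\theta<\hat\theta_n-\hat c/\sqrt n\}=\alpha\,(1+o(1)). \tag{2.16}$$

*Proof.* Put $T=\sqrt b(\hat\theta_b-\theta)$ and $R_n=\sqrt n(\hat\theta_n-\theta)$. The recursion (2.1) commutes with increasing affine maps, so $\hat c=\hat Q_\alpha(T)-\sqrt{b/n}\,R_n$. The event in (2.16) is therefore

$$\big\{R_n>\hat Q_\alpha(T)/(1+\sqrt{b/n})\big\}.$$

By (1.3), $Q_{\alpha e^{\pm\varepsilon}}(T)=x_n+o(L^{-1/2})$. By (2.13), $x_n\sqrt{b/n}=o(L^{-1/2})$. So (2.14) provides nonrandom $y_n\to0$ such that the threshold above is within $y_n/\sqrt L$ of $x_n$ with probability $1-o(\alpha)$. The probability in (2.16) thus lies between

$$P\{R_n>x_n+y_n/\sqrt L\}-o(\alpha)\quad\text{and}\quad P\{R_n>x_n-y_n/\sqrt L\}+o(\alpha).$$

By (1.3) and monotonicity, both are $\alpha(1+o(1))$. $\square$

*Remark 3.* The tail hypothesis plays the part that the existence of a limit law plays in [15]. Suppose that $K$ is continuous with $1-K(x)\sim Cx^re^{-x^2/(2\sigma^2)}$, and that

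$$\frac{1-K_j(x,P)}{1-K(x)}\to1\quad\text{uniformly in }0\le x\le j^\zeta,\text{ for each }\zeta<1/6.$$

For the mean of a bounded $m$-dependent sequence with positive long-run variance, see Heinrich [7]. Let $\gamma\ge1$ and $b=\lceil n^{3/5}\rceil$. For estimators with differences $O(1/b)$, (2.16) then holds whenever $\alpha\to0$ and $\alpha\ge\exp(-n^{1/5-\delta})$. The law $K$ need not be known or normal.

## 3. LIMITS OF TAIL ESTIMATION

We now show that the error $\Delta/\sqrt b$ in (2.14) is unavoidable. Let $Z_t$ be independent symmetric signs, and put $\Sigma_b=Z_1+\dots+Z_b$. The state spaces constructed below can be coded measurably in $\mathbb R$, which affects neither mixing coefficients nor differences.

**Theorem 3.1.** *For each $\gamma\in(0,\infty]$ there is $c>0$ with the following property. Let $2\le b\le n$, $L\ge64\ln n$, $L\Delta\le b$ and $0\le d\le c\Delta$. Then there are an i.i.d. law $P_0$, a law $P_1\in\mathcal P(\gamma,1)$, and a statistic $f$ of $b$ observations with differences at most $3$, such that:*

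1. *the laws of $X_{1:n}$ under $P_0$ and $P_1$ are within total variation distance $n^{-2}$;*
2. *under $P_0$, $f$ has the law of $\Sigma_b$;*
3. *for every $y\ge\sqrt{bL}$,*
$$(1-n^{-2})P\{\Sigma_b>y\}\le P_1\{f>y+d\}\le P\{\Sigma_b>y\}.$$

*Proof.* Put $v=\frac12\sqrt{L/b}$ and $\ell_i=2^i\lceil32b\ln n/L\rceil$. Let $r\ge0$ be the largest index with $\ell_r\le b$. Then

$$L/128<2^r\ln n\le L/32. \tag{3.1}$$

For $0\le i\le r$ put $g_i=\lceil\frac12(2^i\ln n)^{1/\gamma}\rceil$. Note that $g_i\le L^{1/\gamma}\le\Delta\le\ell_0$.

An *$i$-interval* is a set $I$ of $\ell_i$ consecutive integers. Call it *active* if $\sum_{t\in I}Z_t>v\ell_i$. By Hoeffding's inequality [8], this has probability at most

$$e^{-v^2\ell_i/2}\le\pi_i:=n^{-4\cdot2^i}.$$

A *key* of $I$ is a subset $J\subset I$ that meets every set of $g_i$ consecutive points of $I$.

For every such pair $(I,J)$, take a family $(U_{t,I,J})_{t\in J}$ of uniform variables on $\mathbb R/\mathbb Z$, all independent of each other and of the signs. Let $X_t$ consist of $Z_t$ and the finitely many $U_{t,I,J}$ with $t\in J$, labelled by $(I-t,J-t)$. This defines the i.i.d. law $P_0$.

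To define $P_1$, overwrite the last variable in each family belonging to an active interval, so that the family sums to zero. The result is stationary. Given the signs, different families are independent, and every proper subfamily of a family consists of independent uniform variables.

The two versions of $X_{1:n}$ coincide unless an interval meeting $[1,n]$ is active. This has probability at most $2n\sum_i\pi_i\le n^{-2}$, which proves (1).

We next bound $\beta_m$ under $P_1$ for $m\ge1$. Let $G=\{1,\dots,m\}$. Define a sequence $X'$ by omitting the overwriting for those $i$-intervals that meet $G$ and have $m\le 2g_i-2$. There are none if $\gamma=\infty$. If $\gamma<\infty$, these indices satisfy $m^\gamma<2^i\ln n$ and $m\le2\ell_i$. Summing over them,

$$P\{X'\ne X\}\le\sum_i(\ell_i+m)\pi_i\le6bn^{-3}e^{-m^\gamma}.$$

In $X'$, the part of a family outside $G$ consists of independent uniform variables whatever the signs are, unless the family is still subject to overwriting and $J\cap G=\emptyset$. In that case either $I$ misses $G$, or

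$$|I\cap G|\le g_i-1\le(m-1)/2.$$

Either way, $I$ lies strictly on one side of the midpoint $(m+1)/2$. Thus, given the signs, $(X'_t)_{t\le0}$ and $(X'_t)_{t>m}$ are independent, and their conditional laws depend on disjoint sets of signs. They are therefore independent. It follows that $\beta_m\le3P\{X'\ne X\}$, and so $P_1\in\mathcal P(\gamma,1)$.

Given a block of $b$ observations, call a pair $(I,J)$ with $I\subset[1,b]$ *marked* if its family sums to zero. Let $\varphi$ be the least size of a set $D\subset[1,b]$ that meets $J$ for every marked pair. Altering observation $t$ affects only pairs with $t\in J$, so it changes $\varphi$ by at most one. Hence

$$f=\Sigma_b+\min(\varphi,d)$$

has differences at most $3$. Under $P_0$, almost surely no pair is marked, which proves (2). The upper bound in (3) is immediate.

Suppose that, under $P_1$, all $i$-intervals in $[1,b]$ are active for $0\le i\le r$. Then a set $D$ as above contains $g_i$ consecutive points of each such interval $I$, since otherwise $I\setminus D$ would be a key.

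If $|D|\ge\ell_0$, then $|D|\ge\Delta$. If $|D|<\ell_0$, choose $2^{r-i}$ disjoint $i$-intervals in $[1,b]$. A maximal run of consecutive points of $D$ meets at most two of them, so at least $2^{r-i-1}$ maximal runs have length $g_i$ or more. With $g_{-1}=0$, and using (3.1),

$$|D|\ge\sum_{i=0}^r2^{r-i-1}(g_i-g_{i-1})\ge\sum_{i=0}^r2^{r-i-2}g_i\ge c'\sum_{j=0}^r2^j(L/2^j)^{1/\gamma}\ge c\Delta$$

for some $c\in(0,1]$ depending only on $\gamma$. So $f=\Sigma_b+d$ when all these intervals are active.

Finally, condition on a value of $\Sigma_b$ exceeding $\sqrt{bL}=2vb$. The signs in an $i$-interval are then a sample without replacement, and their sum has mean at least $2v\ell_i$. Hoeffding's inequality also holds for such samples [8], so the interval is inactive with probability at most $\pi_i$. Since $b\sum_i\pi_i\le n^{-2}$, the lower bound in (3) follows. $\square$

We need one consequence of Cramér's theorem [14, Chapter VIII]. If $x\to\infty$ and $x=o(\sqrt b)$, then

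$$P\{\Sigma_b>x\sqrt b\}\sim(x\sqrt{2\pi})^{-1}\exp\{-b\,\psi(x/\sqrt b)\},$$

where $\psi(z)=z^2/2+O(z^4)$ is analytic near zero. Hence, if $L\to\infty$ and $L=o(b)$, the variable $\Sigma_b/\sqrt b$ has a Gaussian-type tail with rate $\sqrt2$ at some points $x_n\sim\sqrt{2L}$.

Call a sequence $(P_n,T_n)$ *admissible* if $P_n\in\mathcal P(\gamma,M)$, and $T_n$ is a statistic of $b$ observations with differences $O(b^{-1/2})$ and a Gaussian-type tail under $P_n$. Write $\bar F_n(x)=P_n\{T_n(X_{1:b})>x\}$. An estimator may use $T_n$, $\alpha$, $\gamma$, $M$ and $X_{1:n}$, but not $P_n$.

**Theorem 3.2.** *Fix $\gamma\in(0,\infty]$ and $M\ge1$. Assume (2.13) and $L=o(b)$. There is an estimator $\tilde Q$ such that*

$$\bar F_n(\tilde Q)/\alpha\longrightarrow1\quad\text{in probability, for every admissible sequence,} \tag{3.2}$$

*if and only if $\sqrt L\,\Delta=o(\sqrt b)$. In that case the iterated subsampling quantile satisfies (3.2).*

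*Proof.* By (1.3) and monotonicity, the convergence in (3.2) is equivalent to $\tilde Q=x_n+o_P(L^{-1/2})$. Sufficiency therefore follows from (2.14).

Conversely, suppose that $\sqrt L\,\Delta(L)\ge c_0\sqrt b$ along a subsequence, for some $c_0>0$. Choose $L'\le L$ with $\sqrt{L'}\Delta(L')=c_0\sqrt b$. For large $n$ we have $L'\ge64\ln n$, because $b\ge n^\delta$. Also $L'\Delta(L')=c_0\sqrt{bL'}\le b$.

Apply Theorem 3.1 with $L'$ and $d=cc_0\sqrt{b/L}\le c\Delta(L')$, and put $T_n=f/\sqrt b$. Under $P_0$ this statistic has a Gaussian-type tail at points $x_n\sim\sqrt{2L}$. By (3), under $P_1$ it has one at $x_n+cc_0/\sqrt L$. Both sequences are admissible. So (3.2) would make $\sqrt L(\tilde Q-x_n)$ converge in probability to $0$ under $P_0$ and to $cc_0$ under $P_1$. This contradicts (1). $\square$

*Remark 4.* For the exceptional probability $o(\alpha)$ in Corollary 2.5, the condition $bL^2\le n^{1-\delta}$ is necessary up to the factor $n^\delta$. To see this, let $L\to\infty$, $L=o(b)$ and $bL^2\ge2c^2n$ for a constant $c>0$. Compare i.i.d. signs of mean $0$ with i.i.d. signs of mean $\nu=c/\sqrt{bL}$, and let $T$ be the block sum divided by $\sqrt b$.

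A threshold whose level under the first law is within a factor $e^{c/3}$ of $\alpha$ eventually exceeds $\sqrt L$. Above it, the likelihood ratio of a block is at least $\exp(\nu\sqrt{bL}-b\nu^2)=e^{c-o(1)}$. So no threshold has this accuracy under both laws. The Kullback–Leibler divergence between the two samples is at most $n\nu^2\le L/2$. Any test between two laws at divergence $K$ errs under one of them with probability at least $e^{-K}/4$ [17, Theorem 2.2]. Hence every estimator misses this accuracy with probability at least $\sqrt\alpha/4$ under one of the laws.

The resulting restriction $x=o((n/b)^{1/4})$ also occurs, for a different reason, in Remark 3 of [1]. We do not claim that it is necessary for (3.2) alone, or that the exponent $1/5$ in our Remark 3 is optimal for confidence bounds.

The last result concerns the strong mixing coefficients $\sup|P(E\cap F)-P(E)P(F)|$, where $E\in\sigma(X_t,\ t\le0)$ and $F\in\sigma(X_t,\ t>m)$.

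**Theorem 3.3.** *Let $\rho_0,\rho_1,\dots$ be any positive numbers, $4\le b\le n$ and $0<\alpha\le1/4$. There are an i.i.d. law $P_0$, a stationary law $P_1$ whose $m$th strong mixing coefficient is at most $\rho_m$ for every $m$, and a statistic $f$ of $b$ observations with differences at most $2$, such that*

$$Q_\alpha(f)\le\sqrt{bL}\ \text{ under }P_0,\qquad Q_\alpha(f)=\lfloor b/4\rfloor\ \text{ under }P_1,$$

*while the two laws of $X_{1:n}$ are within total variation distance $32\alpha n/b$.*

*Proof.* Put $l=\lfloor b/2\rfloor$ and $l'=\lfloor b/4\rfloor$. For $u\in\mathbb F_2^N\setminus\{0\}$ and $v\in\mathbb F_2^N$, let $\chi(u,v)=(-1)^{u\cdot v}$. Under the uniform measures, $\chi$ has mean zero. By Parseval's identity, its norm as an integral operator on $L^2$ is $(2^N-1)^{-1/2}$.

Place a marker at each integer independently with probability $16\alpha/b$. Let $\xi_t$ indicate that $(t-l,t]$ contains a marker. Given the markers, let the pairs $(U_t,V_{t+l})$, $t\in\mathbb Z$, be independent, with densities $1+\xi_t\chi$ with respect to the uniform measure. Let $P_1$ be the law of $X_t=(U_t,V_t)$, and let $P_0$ be the law obtained without markers. Only markers in $(1-2l,n]$ affect $X_{1:n}$, which gives the total variation bound.

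Let $f=\sum_{t=1}^{l'}\chi(U_t,V_{t+l})$. Under $P_0$ this is a sum of $l'$ independent symmetric signs, so $Q_\alpha(f)\le\sqrt{2l'L}\le\sqrt{bL}$. Under $P_1$, $f$ takes its maximal value $l'$ whenever $(l'-l,1]$ contains a marker. This has probability at least $1-e^{-4\alpha}>2\alpha$, so $Q_\alpha(f)=l'$.

The law $P_1$ is $b$-dependent, so it remains to make the coefficient at $m=0$ smaller than $\min_{m\le b}\rho_m$. Let $E$ and $F$ be events of the past and the future. Condition on the markers and on all pairs except the $l$ pairs with $-l<t\le0$. Then $E$ depends only on the first members of these pairs, and $F$ only on the second members.

Expand their joint density $\prod_t(1+\xi_t\chi)$. Each nonconstant term is a tensor product of kernels, with operator norm at most $(2^N-1)^{-1/2}$. Replacing these pairs by independent uniform pairs therefore changes $P_1(E\cap F)$ by at most $2^l(2^N-1)^{-1/2}$. After this replacement the past and the future are independent, since they involve disjoint sets of markers. The coefficient is thus at most $3\cdot2^l(2^N-1)^{-1/2}$, and we take $N$ large. $\square$

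In particular, if $\alpha=o(b/n)$ and $L=o(b)$, then under strong mixing alone no estimator can uniformly determine even the order of magnitude of the quantile. Under geometric absolute regularity, with $b=\lceil n^{3/5}\rceil$, iterated subsampling satisfies (3.2) for all $\alpha\to0$ with $\alpha\ge\exp(-n^{1/5-\delta})$.

## REFERENCES

[1] Bertail, P., Gamst, A. and Politis, D.N. (2001), Moderate deviations in subsampling distribution estimation, *Proc. Amer. Math. Soc.*, 129, 551–557.

[2] Bertsekas, D.P. and Shreve, S.E. (1978), *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York.

[3] Cérou, F. and Guyader, A. (2007), Adaptive multilevel splitting for rare event analysis, *Stoch. Anal. Appl.*, 25, 417–443.

[4] Chen, X., Shao, Q.-M., Wu, W.B. and Xu, L. (2016), Self-normalized Cramér-type moderate deviations under dependence, *Ann. Statist.*, 44, 1593–1617.

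[5] Gong, J., Li, Y., Peng, L. and Yao, Q. (2015), Estimation of extreme quantiles for functions of dependent random variables, *J. R. Stat. Soc. B*, 77, 1001–1024.

[6] Hall, P. (1990), On the relative performance of bootstrap and Edgeworth approximations of a distribution function, *J. Multivariate Anal.*, 35, 108–129.

[7] Heinrich, L. (1982), A method for the derivation of limit theorems for sums of $m$-dependent random variables, *Z. Wahrsch. verw. Geb.*, 60, 501–515.

[8] Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, 58, 13–30.

[9] Huang, Z., Lam, H. and Liu, Z. (2024), Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy, arXiv:2401.00172.

[10] Ito, M., Saito, A. and Nishizeki, T. (1987), Secret sharing scheme realizing general access structure, *Proc. IEEE Globecom '87*, 99–102.

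[11] Jing, B.Y. (1997), On the relative performance of the block bootstrap for dependent data, *Comm. Statist. Theory Methods*, 26, 1313–1328.

[12] Kahn, H. and Harris, T.E. (1951), Estimation of particle transmission by random sampling, *Nat. Bur. Standards Appl. Math. Ser.*, 12, 27–30.

[13] Merlevède, F., Peligrad, M. and Rio, E. (2009), Bernstein inequality and moderate deviations under strong mixing conditions, in *High Dimensional Probability V*, IMS Collections 5, 273–292.

[14] Petrov, V.V. (1975), *Sums of Independent Random Variables*, Springer, Berlin.

[15] Politis, D.N. and Romano, J.P. (1994), Large sample confidence regions based on subsamples under minimal assumptions, *Ann. Statist.*, 22, 2031–2050.

[16] Tewes, J., Politis, D.N. and Nordman, D.J. (2019), Convolved subsampling estimation with applications to block bootstrap, *Ann. Statist.*, 47, 468–496.

[17] Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer, New York.
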